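# On the convergence of the No-U-Turn Sampler from an arbitrary starting point

Claude

*Autonomous unpublished manuscript*

## Abstract

Durmus, Gruffaz, Kailas, Saksman and Vihola proved that the No-U-Turn Sampler (NUTS) converges from almost every starting point, under global assumptions on the potential or restrictions on the step size. This paper determines what happens from every starting point. For any continuously differentiable potential, step size and maximal depth, we show that NUTS is irreducible from every point and that compact sets are small. Its total variation distance to the target converges to the probability of escaping to infinity. Second, this probability can be positive: in every dimension $d\ge2$, and for every step size and maximal depth at least two, there is a real analytic, strongly convex potential with bounded Hessian for which NUTS fails to converge from a half-line of starting points. Third, we exclude escape at every step size for several classes of targets, and for all potentials with locally Lipschitz gradient once a symmetric energy check is added. Finally, for targets with Gaussian tails we obtain geometric ergodicity on the whole stability interval of the leapfrog integrator.

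## 1 Introduction

Hamiltonian Monte Carlo (HMC) [6] samples from a density $\pi\propto e^{-U}$ on $\mathbb R^d$ by following Hamiltonian trajectories, discretized with a step size $h$. The No-U-Turn Sampler [11] chooses the length of each trajectory by doubling it, at most $K_{\rm m}$ times, until it turns back. We study the version in which the next state is drawn by biased progressive sampling [2]. This rule can give probability zero to the first leapfrog step, so the kernel need not dominate a Metropolis-adjusted Langevin kernel.

The basic convergence theorem for this algorithm is due to Durmus, Gruffaz, Kailas, Saksman and Vihola [7, Theorem 8]. It assumes that $U$ is $\mathrm C^2$ with $L$-Lipschitz gradient, and that one of the following holds:

- $h2^{K_{\rm m}}\sqrt L$ is small;
- $U$ is real analytic and its Hessian vanishes at infinity;
- $\pi$ is Gaussian and $h$ avoids a countable set.

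It concludes that the kernel is irreducible and aperiodic, that compact sets are small, and that the chain converges from $\pi$-almost every point.

Gruffaz et al. [10] have since proved ergodicity of the multinomial variant for $\mathrm C^2$ potentials with Lipschitz gradient. In that variant every point of the orbit has positive probability. Mixing times are known for Gaussian targets [4, 10, 15] and, from a warm start and under further conditions, for strongly log-concave targets [1]. HMC with a fixed number of steps is treated in [8].

Two questions remain. Are the assumptions of [7, Theorem 8] needed? And can "almost every point" be replaced by "every point"? The second is the question of Harris recurrence. This property is automatic for irreducible full-dimensional Metropolis–Hastings chains [17], but Roberts and Rosenthal [16] showed that it can fail for Metropolis-within-Gibbs chains. Our contributions are the following.

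First, all the conclusions of [7, Theorem 8] hold as soon as $U$ is $\mathrm C^1$, for all $h$ and $K_{\rm m}$ (Theorem 3). We also identify the limit of the total variation distance from every starting point. The main new point is a dimension argument, which shows that no starting point is exceptional for irreducibility.

Second, "almost every" cannot be improved in general (Theorem 4). NUTS can escape to infinity even when $U$ is real analytic and strongly convex, with bounded Hessian.

Third, we give conditions for convergence from every point at every step size (Theorem 5). They cover all Gaussian targets, bounded locally Lipschitz gradients, and Hessians tending to zero or to infinity. If the stopping rule includes a symmetric energy check, with any finite threshold, a locally Lipschitz gradient suffices.

Finally, when $\nabla U(q)=\Sigma q+o(|q|)$ we prove geometric ergodicity for $h^2\|\Sigma\|<4$ (Theorem 9). For Gaussian tails, [7, Theorem 16] requires $h2^{K_{\rm m}}$ to be small.

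**Outline.** Section 2 defines the kernel. Section 3 contains the results on ergodicity and Section 4 the result on geometric ergodicity. The proofs are in Appendices A–C. We make no attempt to estimate the constants.

### 1.1 Notation

We write $[a:b]=\{a,\dots,b\}$, $\mathrm{Leb}$ for Lebesgue measure, $\mathrm{Id}$ for the identity matrix, and $\|\mu-\nu\|_{\rm TV}=\sup_{\mathsf A}|\mu(\mathsf A)-\nu(\mathsf A)|$.

For a Markov kernel $\mathrm K$, a set $\mathsf A$ is *accessible* if $\sum_n\mathrm K^n(q,\mathsf A)>0$ for every $q$. A set $\mathsf C$ is *small* if $\mathrm K^n(q,\cdot)\ge\nu$ for all $q\in\mathsf C$, for some $n\geq 1$ and some nonzero measure $\nu$. The kernel is *irreducible* if it has an accessible small set. A measure is an *irreducibility measure* if all sets of positive measure are accessible. For other terminology see [5].

## 2 NUTS and its invariance

### 2.1 The leapfrog integrator

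The following is assumed throughout.

**H1.** $U:\mathbb R^d\to\mathbb R$ is continuously differentiable and $\int e^{-U}<\infty$.

Let $H(q,p)=U(q)+|p|^2/2$ and $h>0$. The leapfrog map $\Phi$ and its iterates $(q_j,p_j)=\Phi^j(z)$, for $z=(q,p)$ and $j\in\mathbb Z$, are defined by

$$q_{j+1}=q_j+hp_j-\tfrac{h^2}2\nabla U(q_j),\qquad p_{j+1}=p_j-\tfrac h2\big(\nabla U(q_j)+\nabla U(q_{j+1})\big).\tag{1}$$

As a composition of continuous shears, $\Phi$ is a homeomorphism of $\mathbb R^{2d}$ that preserves Lebesgue measure. We have

$$q_{j+1}+q_{j-1}=2q_j-h^2\nabla U(q_j),\qquad p_j=\frac{q_{j+1}-q_{j-1}}{2h},\tag{2}$$

$$q_{-j}(q,p)=q_j(q,-p),\qquad p_{-j}(q,p)=-p_j(q,-p).\tag{3}$$

By (1), two consecutive positions determine the orbit. Thus

$$\Psi_j:z\mapsto(q_j,q_{j+1})$$

is a homeomorphism of $\mathbb R^{2d}$. We write $H_j=H(q_j,p_j)$, $w_j=e^{-H_j}$ and $w(\mathsf I)=\sum_{j\in\mathsf I}w_j$.

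### 2.2 The NUTS algorithm

Fix an integer $K_{\rm m}\ge1$ and a threshold $\Delta\in(0,\infty]$, and put $N=2^{K_{\rm m}}$. A *block* is an integer interval whose cardinality is a power of two. Its *sub-blocks* are the blocks obtained by halving it one or more times. Given $z$, a block $[a:b]$ is *flagged* if

$$p_a^\top(q_b-q_a)<0,\quad\text{or}\quad p_b^\top(q_b-q_a)<0,\quad\text{or}\quad\max_{i,j\in[a:b]}|H_i-H_j|>\Delta .$$

A block is *admissible* if none of its sub-blocks is flagged. In particular, blocks with two elements are always admissible.

**Definition 1.** A transition of the kernel $\mathrm K$ from $q$ is generated as follows.

1. Draw $p\sim\mathrm N(0,\mathrm{Id})$. Set $I=\{0\}$ and $J=0$.
2. While $|I|<N$, toss a fair coin to choose one of the two blocks $I'$ of size $|I|$ adjacent to $I$.
   - If $I\cup I'$ is not admissible, go to step 3.
   - Otherwise, with probability $1\wedge w(I')/w(I)$, replace $J$ by a draw from $(w_j/w(I'))_{j\in I'}$. Then replace $I$ by $I\cup I'$, whether or not $J$ changed.
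3. Move to $q_J$.

For $\Delta=\infty$, this is exactly the kernel $\mathrm K_h^{\mathsf U}$ of [7]. A finite $\Delta$ adds a symmetric form of the energy check of [11]. The range of the energy along an orbit is also used in [3], to select step sizes. Our check is not identical to that of Stan, which measures the error from the initial point.

From now on $I$ and $J$ denote the final values. Let $\mathrm p(\cdot\mid z)$ be the law of $I$, let $\mathrm q(\cdot\mid\mathsf I,z)$ be the law of $J$ given $I=\mathsf I$, and let $\alpha_j(z)=\mathbb P(J=j\mid z)$. The block $I$ is partitioned into *pairs* of consecutive integers. The other member of the pair of $j$ is its *partner* $j'$.

**Lemma 2.** Let $z\in\mathbb R^{2d}$ and $\mathrm p(\mathsf I\mid z)>0$.

- **(a)** For all $j$, $e^{-H(z)}\alpha_j(z)=e^{-H(\Phi^jz)}\alpha_{-j}(\Phi^jz)$. Consequently $\mathrm K$ is $\pi$-reversible.
- **(b)** Either $\alpha_1(z)>0$, or $\alpha_b(z)\,\alpha_{1-b}(\Phi^bz)>0$ for some $b$.
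- **(c)** For $j\in\mathsf I\setminus\{0\}$, $\ \mathrm q(j\mid\mathsf I,z)\ge\dfrac{w_j}{w_j+w_{j'}}\,\mathrm q(\{j,j'\}\mid\mathsf I,z)$.
- **(d)** For $j\in\mathsf I$, $\ \mathrm q(j\mid\mathsf I,z)\le2w_j/w(\mathsf I)$.

*Proof.* See Appendix A. Parts (a) and (b) are essentially in [7, Section 3]. ∎

## 3 Ergodicity

Let $(Q_n)$ be the chain with kernel $\mathrm K$, and define the escape probability

$$\operatorname{esc}(q)=\mathbb P_q\big(|Q_n|\to\infty\big).$$

**Theorem 3.** Assume H1. Let $h>0$, $K_{\rm m}\ge1$ and $\Delta\in(0,\infty]$.

- **(i)** $\mathrm K$ is irreducible and aperiodic, $\mathrm{Leb}$ is an irreducibility measure, and every compact set is small.
- **(ii)** $\mathrm K$ is positive recurrent with invariant probability $\pi$, and for every $q\in\mathbb R^d$,
$$\lim_{n\to\infty}\|\mathrm K^n(q,\cdot)-\pi\|_{\rm TV}=\operatorname{esc}(q).$$
Moreover, $\operatorname{esc}=0$ Lebesgue almost everywhere.

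*Proof.* See Appendix B.3. ∎

So escape to infinity is the only obstruction to convergence. It does occur, for very regular targets.

**Theorem 4.** Let $d\ge2$, $h>0$, $K_{\rm m}\ge2$ and $\Delta=\infty$. There exist constants $0<m<L$ and $x_*>0$, and a real analytic potential with $m\,\mathrm{Id}\preceq\nabla^2U\preceq L\,\mathrm{Id}$, such that

$$\operatorname{esc}(x,0,\dots,0)\ge1-x_*/x\qquad\text{for all }x>x_* .$$

In particular, $\mathrm K$ is not Harris recurrent.

*Proof.* See Appendix B.4. ∎

As in the Metropolis-within-Gibbs example of [16], the chain escapes along a line, but the mechanism is different. Three leapfrog steps bring every orbit started on the line back to it, and the intermediate points have such high energy that they are almost never selected. The induced map on the transverse momentum does not preserve Lebesgue measure. Detailed balance therefore fails on the line, and the U-turn test converts this failure into an outward drift.

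To exclude escape we use slightly more regularity.

**H2.** $\nabla U$ is locally Lipschitz.

**Theorem 5.** Assume H1 and H2. Let $h>0$, $K_{\rm m}\ge1$ and $\Delta\in(0,\infty]$. Suppose that one of the following holds.

- **(a)** $\Delta<\infty$, or $K_{\rm m}=1$.
- **(b)** $\nabla U$ is bounded.
- **(c)** $U$ is $\mathrm C^2$ and $\|\nabla^2U(q)\|\to0$ as $|q|\to\infty$.
- **(d)** $U$ is $\mathrm C^2$ and the least eigenvalue of $\nabla^2U(q)$ tends to $+\infty$ as $|q|\to\infty$.
- **(e)** $\pi$ is Gaussian.
- **(f)** $d=1$ and $U$ is real analytic.

Then $\|\mathrm K^n(q,\cdot)-\pi\|_{\rm TV}\to0$ for every $q\in\mathbb R^d$.

*Proof.* See Appendix B.6. ∎

Compared with [7, Theorem 8], case (c) drops analyticity, case (e) drops the exceptional step sizes, and both give convergence from every point. Cases (a) and (f) show that none of the conditions $d\ge2$, $K_{\rm m}\ge2$, $\Delta=\infty$ can be removed from Theorem 4. Our example has $h^2L>4$. We do not know whether escape is possible when $\nabla U$ is $L$-Lipschitz and $h^2L$ is small.

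We now describe the steps of the proofs. Theorem 3 rests on two propositions.

**Proposition 6.** Assume H1. For every nonempty open set $\mathsf E$ and every compact set $\mathsf C$, there is $n$ such that

$$\inf_{q\in\mathsf C}\sum_{k=0}^n\mathrm K^k(q,\mathsf E)>0.\tag{4}$$

The difficulty is that the stopping rule is discontinuous, and a whole fibre $\{q\}\times\mathbb R^d$ could lie in its discontinuity set. In [7] this is ruled out by assumption, through their condition H5. We show instead that the closed set $\mathsf R$ of points near which (4) fails satisfies $\mathsf R\times\mathbb R^d\subset\bigcup_j\Psi_j^{-1}(\mathsf R\times\mathsf R)$. If $\mathsf R$ is nonempty, this gives $\dim\mathsf R+d\le2\dim\mathsf R$, which is impossible for a nowhere dense set.

**Proposition 7.** Assume H1. There are an open ball $\mathsf B$ and constants $c_n>0$ such that $\mathrm K^n(q,\cdot)\ge c_n\mathrm{Leb}(\cdot\cap\mathsf B)$ for all $q\in\mathsf B$ and $n\ge2$.

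The proof forces a U-turn at the first step, a device used in [7] to obtain aperiodicity.

Cases (a)–(d) of Theorem 5 follow from an infinitesimal version of the dimension count. Call a transition from $q$ *$M$-regular* if $J\ne0$ and at least one of the following holds:

- $|H_J-H_{J'}|\le M$;
- the map $q_J(q,\cdot)$ has an invertible differential at the sampled momentum.

By (1) and (3), the second condition holds whenever $J=\pm1$.

**Proposition 8.** Assume H1 and H2. Suppose that for some $M,c>0$ and all sufficiently large $|q|$,

$$\mathbb P_q(\text{the transition is }M\text{-regular})\ge c\,\mathbb P_q(J\ne0).$$

Then $\operatorname{esc}\equiv0$.

Propositions 6, 7 and 8 are proved in Appendices B.1, B.2 and B.5.

## 4 Geometric ergodicity

Given $\mathcal V:\mathbb R^d\to[1,\infty)$, the kernel $\mathrm K$ is *$\mathcal V$-uniformly geometrically ergodic* if there are $C<\infty$ and $r<1$ such that $|\mathrm K^nf(q)-\pi(f)|\le Cr^n\mathcal V(q)$ for all $q$, $n$ and measurable $|f|\le\mathcal V$.

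In the proof of [7, Theorem 16], condition H5 of that paper serves only to obtain irreducibility, aperiodicity and smallness of compact sets. By Theorem 3 it can be deleted. For Gaussian tails, the step size restriction can also be made independent of $K_{\rm m}$.

**H3.** There is a symmetric positive definite matrix $\Sigma$ such that $\nabla U(q)=\Sigma q+o(|q|)$ as $|q|\to\infty$.

**Theorem 9.** Assume H1, H3 and $h^2\|\Sigma\|<4$. For all $K_{\rm m}\ge1$, $\Delta\in(0,\infty]$ and $a\in(0,1)$, the kernel $\mathrm K$ is $\mathcal V$-uniformly geometrically ergodic with $\mathcal V=\exp(a(U-\min U))$.

*Proof.* See Appendix C. ∎

The inequality $h^2\|\Sigma\|<4$ is the stability condition of the leapfrog integrator for the limiting quadratic potential. No convexity or second derivative is assumed.

## References

1. K. Balasubramanian. A profile-separation framework for quantitative convergence of No-U-Turn samplers. arXiv:2608.06336, 2026.
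2. M. Betancourt. A conceptual introduction to Hamiltonian Monte Carlo. arXiv:1701.02434, 2017.
3. N. Bou-Rabee, B. Carpenter, T. S. Kleppe and M. Marsden. Incorporating local step-size adaptivity into the No-U-Turn Sampler using Gibbs self tuning. arXiv:2408.08259, 2024.
4. N. Bou-Rabee and S. Oberdörster. Mixing of the No-U-Turn Sampler and the geometry of Gaussian concentration. arXiv:2410.06978, 2024.
5. R. Douc, E. Moulines, P. Priouret and P. Soulier. *Markov Chains*. Springer, 2018.
6. S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth. Hybrid Monte Carlo. *Phys. Lett. B* 195:216–222, 1987.
7. A. Durmus, S. Gruffaz, M. Kailas, E. Saksman and M. Vihola. On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers. arXiv:2307.03460, 2023.
8. A. Durmus, É. Moulines and E. Saksman. Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. *Ann. Statist.* 48:3545–3564, 2020.
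9. L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
10. S. Gruffaz, K. Kim, F. Guehtar, H. Duval-Decaix and P. Trautmann. A theoretical comparison of No-U-Turn Sampler variants: necessary and sufficient convergence conditions and mixing time analysis under Gaussian targets. arXiv:2603.18640, 2026.
11. M. D. Hoffman and A. Gelman. The No-U-Turn Sampler: adaptively setting path lengths in Hamiltonian Monte Carlo. *J. Mach. Learn. Res.* 15:1593–1623, 2014.
12. W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.
13. S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
14. K. Morita. On the dimension of product spaces. *Amer. J. Math.* 75:205–223, 1953.
15. S. Oberdörster. On accelerated mixing of the No-U-turn Sampler. arXiv:2507.13259, 2025.
16. G. O. Roberts and J. S. Rosenthal. Harris recurrence of Metropolis-within-Gibbs and trans-dimensional Markov chains. *Ann. Appl. Probab.* 16:2123–2139, 2006.
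17. L. Tierney. Markov chains for exploring posterior distributions. *Ann. Statist.* 22:1701–1762, 1994.

## A Proof of Lemma 2

Let $\mathsf I\ni0$ be a block with $2\le|\mathsf I|\le N$. Exactly one sequence of coin tosses leads to $\mathsf I$, and sub-blocks of admissible blocks are admissible. Hence

$$\mathrm p(\mathsf I\mid z)=|\mathsf I|^{-1}\,\mathbf 1\{\mathsf I\text{ is admissible}\}\,s(\mathsf I).\tag{5}$$

Here $s(\mathsf I)=1$ if $|\mathsf I|=N$. Otherwise $s(\mathsf I)$ is the proportion of the two doublings of $\mathsf I$ that are not admissible. In particular, $\mathrm p(\mathsf I-j\mid\Phi^jz)=\mathrm p(\mathsf I\mid z)$ for $j\in\mathsf I$.

For $j\in\mathsf I\setminus\{0\}$, let $\mathsf D$ be the smallest of $\mathsf I$ and its sub-blocks that contains $0$ and $j$. Let $\mathsf D_1,\mathsf D_2$ be its halves. Then

$$\mathrm q(j\mid\mathsf I,z)=\frac{w_j}{w(\mathsf D_1)\vee w(\mathsf D_2)}\prod_{\mathsf C}\Big(1-\frac{w(\mathsf C^*)}{w(\mathsf C)}\Big)_+,\tag{6}$$

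where $\mathsf C$ ranges over the sub-blocks of $\mathsf I$ that contain $\mathsf D$, and $\mathsf C^*$ is the sibling of $\mathsf C$ in the halving.

(a) After multiplication by $w_0$, expression (6) is symmetric in the two points $0$ and $j$ of the orbit. Multiply by (5) and sum over $\mathsf I$. Reversibility follows because $\Phi^j$ preserves Lebesgue measure.

(b) With probability $1/2$ the first toss goes to the right, so some $\mathsf I$ with $\mathrm p(\mathsf I\mid z)>0$ has $\{0,1\}$ as a pair. By (6), every move between the two halves of $\mathsf I$ has positive probability. If $\mathsf I=\{0,1\}$, this gives $\alpha_1(z)>0$. Otherwise take $b$ in the half that does not contain $\{0,1\}$.

(c) If $j'\ne0$, then $j$ and $j'$ have the same $\mathsf D$, and (6) gives equality. If $j'=0$, the ratio of the two probabilities is $1\wedge w_j/w_0\ge w_j/(w_j+w_0)$, unless both vanish.

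(d) Use induction on the doublings, starting from $\{0\}$. When a block $\mathsf C^*$ is added to $\mathsf C$, put $r=w(\mathsf C^*)/w(\mathsf C)$. The probabilities of the old indices are multiplied by $(1-r)_+\le1/(1+r)$. A new index $j$ has probability $w_j/(w(\mathsf C)\vee w(\mathsf C^*))\le2w_j/w(\mathsf C\cup\mathsf C^*)$. ∎

## B Proofs of Section 3

### B.1 Proof of Proposition 6

We use the following properties of the topological dimension of nonempty separable metric spaces.

- **(D1)** Dimension is invariant under homeomorphisms and monotone under inclusion. A countable union of closed sets of dimension at most $n$ has dimension at most $n$.
- **(D2)** $\dim(X\times Y)\le\dim X+\dim Y$.
- **(D3)** A subset of $\mathbb R^d$ has dimension at most $d$, with equality only if it has nonempty interior.
- **(D4)** $\dim(X\times[0,1])=\dim X+1$.

For (D1)–(D3) see [12, Chapters III and IV]. For (D4) see [14].

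Say that a set $\mathsf C$ *leads to* $\mathsf E$ if (4) holds for some $n$. Let $\mathsf O$ be the union of the open sets that lead to $\mathsf E$. Then $\mathsf E\subset\mathsf O$. By a finite covering, every compact subset of $\mathsf O$ leads to $\mathsf E$. It therefore suffices to show that the closed set $\mathsf R=\mathbb R^d\setminus\mathsf O$ is empty.

We start with an observation.

$(*)$ *Let $\mathsf Z$ be a compact neighbourhood of $(q,p)$ and $\mathsf S\subset\mathbb Z$ a finite set. If $q_j(\mathsf Z)\subset\mathsf O$ for all $j\in\mathsf S$ and $\inf_{\mathsf Z}\sum_{j\in\mathsf S}\alpha_j>0$, then $q\in\mathsf O$.*

Indeed, $\mathsf C=\bigcup_{j\in\mathsf S}q_j(\mathsf Z)$ is a compact subset of $\mathsf O$, so it leads to $\mathsf E$. Since $\mathsf Z$ contains a product of balls around $q$ and $p$, the function $\mathrm K(\cdot,\mathsf C)$ is bounded away from zero near $q$.

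**Step 1: $\mathsf R$ has empty interior.** For each block $\mathsf D\subset\mathbb Z$, the set $\mathsf F_{\mathsf D}$ of points $z$ at which $\mathsf D$ is flagged is open. Its boundary is therefore closed and nowhere dense. By Baire's theorem,

$$\mathsf G=\mathbb R^{2d}\setminus\bigcup_{\mathsf D}\partial\mathsf F_{\mathsf D}$$

is dense. Since $\mathsf F_{\mathsf D+1}=\Phi^{-1}(\mathsf F_{\mathsf D})$, we have $\Phi(\mathsf G)=\mathsf G$. By (5) and (6), every $\alpha_j$ is continuous at every point of $\mathsf G$. Hence $(*)$ gives

$$z\in\mathsf G,\quad\alpha_j(z)>0,\quad q_j(z)\in\mathsf O\quad\Longrightarrow\quad q_0(z)\in\mathsf O.\tag{7}$$

If the interior $\mathsf R^\circ$ were nonempty, we could choose $z\in\mathsf G\cap\Psi_0^{-1}(\mathsf R^\circ\times\mathsf O)$. By Lemma 2(b), one or two applications of (7) would give $q_0(z)\in\mathsf O$, a contradiction.

**Step 2: a covering property.** We claim that

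$$\mathsf R\times\mathbb R^d\subset\bigcup_{|j|<N}\Psi_j^{-1}(\mathsf R\times\mathsf R).\tag{8}$$

Suppose that $z=(q,p)$ belongs to the left side but not to the right side. Let $\mathsf S=\{j\in[-N:N]:q_j(z)\in\mathsf O\}$. Then $0\notin\mathsf S$, and $\mathsf S$ meets $\{j,j+1\}$ whenever $|j|<N$.

Choose a compact neighbourhood $\mathsf Z$ of $z$ with $q_j(\mathsf Z)\subset\mathsf O$ for all $j\in\mathsf S$. Let $M$ bound $|H_i-H_j|$ on $\mathsf Z$ for $i,j\in[-N:N]$. Whatever block the algorithm returns, each of its pairs contains a member of $\mathsf S$, and that member is nonzero. Summing Lemma 2(c) over the pairs gives

$$\sum_{j\in\mathsf S}\alpha_j\ge(1+e^M)^{-1}\quad\text{on }\mathsf Z .$$

By $(*)$, $q\in\mathsf O$, a contradiction. No continuity of the stopping rule was used in this step.

**Step 3: conclusion.** Suppose that $\mathsf R\ne\emptyset$. The right side of (8) is a finite union of closed sets homeomorphic to $\mathsf R\times\mathsf R$. By (D4), (D1) and (D2),

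$$\dim\mathsf R+d=\dim(\mathsf R\times[0,1]^d)\le\dim(\mathsf R\times\mathsf R)\le2\dim\mathsf R .$$

By (D3), $\mathsf R$ has nonempty interior, contrary to Step 1. ∎

### B.2 Proof of Proposition 7

Define

$$t(q,\tilde q)=|\tilde q-q|^2+\tfrac{h^2}2\nabla U(q)^\top(\tilde q-q).$$

By (1), $hp_0^\top(q_1-q_0)=t(q_0,q_1)$ and $hp_1^\top(q_1-q_0)=t(q_1,q_0)$. So $\{j,j+1\}$ is flagged whenever $(q_j,q_{j+1})$ lies in the symmetric open set

$$\mathsf T=\{(q,\tilde q):t(q,\tilde q)\wedge t(\tilde q,q)<0\}.$$

If $(q_0,q_1)\in\mathsf T$, then $I=\{0,1\}$ with probability $1/2$, and therefore $\alpha_1\ge\frac12(1\wedge e^{H_0-H_1})$. The affine change of variables $p\mapsto q_1$ gives

$$\mathrm K(q,\mathrm d\tilde q)\ge\mathbf 1_{\mathsf T}(q,\tilde q)\,k(q,\tilde q)\,\mathrm d\tilde q$$

for a positive continuous function $k$.

Since $U$ is not constant, there is $x$ with $g=\nabla U(x)\ne0$. Put $x_i=x-isg$ for $i=0,1,2$. For $i<j$,

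$$t(x_i,x_j)=-(j-i)sh^2|g|^2/2+o(s),$$

which is negative for small $s>0$. Hence there are open balls $\mathsf B_i\ni x_i$ and $c>0$ such that $\mathrm K(q,\cdot)\ge c\,\mathrm{Leb}(\cdot\cap\mathsf B_j)$ whenever $q\in\mathsf B_i$ and $i\ne j$. A triangle has closed walks of every length $n\ge2$, so $\mathsf B=\mathsf B_0$ has the required property. ∎

### B.3 Proof of Theorem 3

Let $\mathsf C$ be compact and apply Proposition 6 with $\mathsf E=\mathsf B$. There are $n$ and $c>0$ such that each $q\in\mathsf C$ satisfies $\mathrm K^k(q,\mathsf B)\ge c$ for some $k\le n$. By Proposition 7, for some $c'>0$,

$$\mathrm K^{n+2}(q,\cdot)\ge c'\,\mathrm{Leb}(\cdot\cap\mathsf B),\qquad q\in\mathsf C.\tag{9}$$

Thus compact sets are small, and $\mathsf B$ is an accessible small set. Its period is one by Proposition 7.

An irreducible kernel with an invariant probability is positive recurrent, and that probability is an irreducibility measure [5, Chapters 9–11]. Since $\pi$ is equivalent to $\mathrm{Leb}$, this proves (i). If the kernel is also aperiodic, it converges in total variation from $\pi$-almost every point [17, Theorem 1]. Let $\mathsf A$ be a Borel set of such points, with $\mathrm{Leb}(\mathsf A^c)=0$.

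The rest follows the classical link between non-evanescence and Harris recurrence [13, Chapter 9]. By (9), the probability of ever visiting $\mathsf A$ is bounded away from zero on each compact set. By Lévy's zero–one law, almost every path that does not tend to infinity visits $\mathsf A$. The strong Markov property at the first visit gives

$$\limsup_n\|\mathrm K^n(q,\cdot)-\pi\|_{\rm TV}\le\operatorname{esc}(q).$$

Conversely, $\limsup_n\mathrm K^n(q,\mathsf C)\le1-\operatorname{esc}(q)$ for every compact $\mathsf C$. Hence

$$\liminf_n\|\mathrm K^n(q,\cdot)-\pi\|_{\rm TV}\ge\pi(\mathsf C)-1+\operatorname{esc}(q).$$

Letting $\mathsf C\uparrow\mathbb R^d$ proves the formula. In particular, $\operatorname{esc}=0$ on $\mathsf A$. ∎

### B.4 Proof of Theorem 4

The chain for $U(\cdot/h)$ with step size $h$ is $h$ times the chain for $U$ with step size $1$. So we take $h=1$. We treat $d=2$ in Steps 1–5 and higher dimensions in Step 6. Write $q=(x,y)$ and $p=(u,v)$.

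**Step 1: the potential.** It depends on parameters $\varepsilon\in(0,1/2)$ and $\beta\ge2$, which are chosen in Step 4.

Let $\varphi(\sigma)=\sigma^2e^{-\sigma^2}$. This function is even, with $0\le\varphi\le1$ and $|\varphi'|\le1$. Hence $\sigma\mapsto\sigma+\varepsilon\varphi(\sigma)$ is an analytic diffeomorphism of $\mathbb R$, and

$$\iota\big(\sigma+\varepsilon\varphi(\sigma)\big)=-\sigma+\varepsilon\varphi(\sigma)$$

defines an analytic map. It satisfies $\iota(\iota(y))=y$, $\iota(0)=0$ and $-3\le\iota'\le-1/3$.

Set $U(x,y)=V(x)+W(y)$, where $V(0)=W(0)=0$ and

$$V'(x)=\Big(1+\frac1\beta\Big)x+\Big(1+2\beta-\frac1\beta\Big)\log(1+e^x),\qquad W'(y)=2y-\iota(y).$$

Then $U$ is real analytic and $\mathrm{Id}\preceq\nabla^2U\preceq(2+2\beta)\,\mathrm{Id}$.

Put $\theta=1-1/\beta$ and $\gamma=1-\theta^2$, so that $\beta\gamma=1+\theta$. Up to errors $O(e^{-|x|})$,

$$2x-V'(x)=\begin{cases}-2\beta x,&x>0,\\ \theta x,&x<0,\end{cases}\qquad V(x)=\begin{cases}(1+\beta)x^2+c_+,&x>0,\\ (1+1/\beta)x^2/2+c_-,&x<0,\end{cases}\tag{10}$$

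for some constants $c_\pm$.

**Step 2: orbits started on the axis.** Start from $q=(x,0)$. By (2), $y_{j+1}+y_{j-1}=\iota(y_j)$. Therefore

$$(y_{-2},\dots,y_5)=\big(\iota(-v),\,-v,\,0,\,v,\,\iota(v),\,0,\,-\iota(v),\,\iota(-\iota(v))\big),$$

$$v_1=\iota(v)/2,\qquad v_2=-v/2,\qquad v_3=-\iota(v).$$

Iterating, $y_j=0$ exactly for all $j\in3\mathbb Z$. For bounded $j$, both $y_j$ and $v_j$ are $O(|v|)$.

Let $x\to+\infty$ with $\varepsilon$, $\beta$ and $K_{\rm m}$ fixed. The estimates in this step are uniform over bounded sets of indices and over momenta in

$$\mathsf P_x=\{p:\ |p|\le\log x,\ |u|\ge e^{-x/4}\}.$$

By (2) and (10), up to errors $O(e^{-x/2})$,

$$x_{3l}=x-l\gamma u,\qquad u_{3l}=u,\qquad x_{3l\pm1}=-\beta(x-l\gamma u)\pm u.\tag{11}$$

Indeed, up to such errors, one finds successively

$$x_1=-\beta x+u,\qquad x_2=\theta x_1-x=-\beta x+\theta u,$$

$$x_3=\theta x_2-x_1=x-\gamma u,\qquad u_3=-\beta x_3-x_2=u.$$

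One then iterates, and uses (3) for negative indices. All these positions have modulus at least $x/2$, which justifies the error bound.

Put $\lambda=(1+\beta)x$ and $\xi=\lambda u$. By (2) and (11), $u_{3l\pm1}=\mp\lambda/2+O(\log x)$. So for $j\notin3\mathbb Z$ and large $x$,

$$H_j-H_0=\tfrac18(1+\beta)(5\beta-7)x^2+O(x\log x)\ge x^2.\tag{12}$$

On $\mathsf P_x$ the errors in (11) are $o(|u|)$. Writing $\omega(s)=s+\iota(s)$, we obtain

$$x_3-x=-(\gamma\xi/\lambda)(1+o(1)),\qquad p_{3l}^\top(q_{3l+3}-q_{3l})=-\gamma u^2(1+o(1)),\tag{13}$$

$$\begin{aligned}p_0^\top(q_1-q_0)&=-\xi(1+o(1))+v^2,& p_1^\top(q_1-q_0)&=\tfrac12\lambda^2(1+o(1)),\\ p_3^\top(q_3-q_2)&=\xi(1+o(1))+\iota(v)^2,\qquad& p_2^\top(q_3-q_2)&=\tfrac12\lambda^2(1+o(1)),\end{aligned}\tag{14}$$

$$\begin{aligned}2p_1^\top(q_1-q_{-2})&=-(1+\theta)\xi(1+o(1))-\iota(v)\,\omega(-v),\\ 2p_2^\top(q_5-q_2)&=(1+\theta)\xi(1+o(1))-v\,\omega(-\iota(v)).\end{aligned}\tag{15}$$

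**Step 3: the possible moves.** Let $\mathcal G=\{p\in\mathsf P_x,\ J\in3\mathbb Z\}$. By Gaussian tail bounds, (12) and Lemma 2(d),

$$\mathbb P_q(\mathcal G^c)=O(x^{-5}).\tag{16}$$

On $\mathcal G$ the new state lies on the axis. Write it as $(x+\delta,0)$.

By (13), every block $[3l:3l+3]$ is flagged. A block with at least 16 elements has a sub-block of this form, so $|I|\le8$. An admissible block $[i:i+7]$ must have $i\equiv1\pmod3$. Hence on $\mathcal G\cap\{J\ne0\}$ there are only two possibilities:

- $J=3$, and $I$ is $[0:3]$ or $[-2:5]$;
- $J=-3$, and $I$ is $[-3:0]$ or $[-5:2]$.

By (3), the map $p\mapsto-p$ exchanges the two cases and preserves $\delta$, so they contribute equally. In the first case the pairs $\{0,1\}$ and $\{2,3\}$ are not flagged. Since $|\iota(v)|\le3|v|$, (14) gives $|\xi|\le10v^2$ for large $x$. In particular,

$$\delta=O(x^{-1}\log^2x)\quad\text{on }\mathcal G.\tag{17}$$

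**Step 4: the drift is positive.** Let $\rho_*$ be the value at the origin of the standard Gaussian density on $\mathbb R^2$.

*The block $[0:3]$.* This block is itself flagged. By (5), it is returned with probability $1/4$ if neither of its pairs is flagged, and with probability zero otherwise. For fixed $(\xi,v)$ with $\xi\neq0$, (10) and (11) give

$$H_3-H_0\to-2\gamma\xi+\tfrac12\big(\iota(v)^2-v^2\big).$$

By (6) and (12), it follows that

$$\mathrm q(3\mid[0:3],z)\to1\wedge\exp\big(2\gamma\xi+\tfrac12(v^2-\iota(v)^2)\big).$$

Substitute $u=\xi/\lambda$ and use (13) and (14). The bound $|\xi|\le10v^2$ allows dominated convergence, and we get

$$\lambda^2\,\mathbb E_q\big[\delta;\ \mathcal G,\ I=[0:3]\big]\to\tfrac14\rho_*\gamma\,D(\varepsilon,\gamma),\tag{18}$$

where

$$D(\varepsilon,\gamma)=-\int_{\mathbb R}\int_{-\iota(v)^2}^{v^2}\xi\,\min\big(e^{-v^2/2},\,e^{2\gamma\xi-\iota(v)^2/2}\big)\,\mathrm d\xi\,\mathrm dv .$$

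The function $D$ is continuous in $\gamma$. To compute it at $\gamma=0$, put $\tau=\varepsilon\varphi(\sigma)$ and $v=\sigma+\tau$, so that $\iota(v)=-\sigma+\tau$. Then

$$\begin{aligned}D(\varepsilon,0)&=\frac12\int\big(\iota(v)^4-v^4\big)\,e^{-\max(v^2,\iota(v)^2)/2}\,\mathrm dv\\&=-4\int\sigma\tau(\sigma^2+\tau^2)\,e^{-(|\sigma|+\tau)^2/2}\,(1+\tau')\,\mathrm d\sigma .\end{aligned}$$

The term without $\tau'$ is odd in $\sigma$ and integrates to zero. Since $\varphi\varphi'=2\sigma^3(1-\sigma^2)e^{-2\sigma^2}$,

$$D(\varepsilon,0)=8\varepsilon^2\int(\sigma^8-\sigma^6)e^{-5\sigma^2/2}\,\mathrm d\sigma+O(\varepsilon^3)=c_0\varepsilon^2+O(\varepsilon^3).\tag{19}$$

Here $c_0=\frac{16}5\int\sigma^6e^{-5\sigma^2/2}\,\mathrm d\sigma>0$, because the eighth moment of $\mathrm N(0,1/5)$ is $7/5$ times the sixth.

*The block $[-2:5]$.* If this block is returned, neither $[-2:1]$ nor $[2:5]$ is flagged. By (15), a fixed $(\xi,v)$ can satisfy this for arbitrarily large $x$ only if

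$$v\,\omega(-\iota(v))\le(1+\theta)\xi\le-\iota(v)\,\omega(-v).\tag{20}$$

We have $\omega(\sigma+\varepsilon\varphi(\sigma))=2\varepsilon\varphi(\sigma)$. Hence, uniformly on $\mathbb R$ and with absolute constants,

$$\omega(s)=2\varepsilon\varphi(s)+O(\varepsilon^2),\qquad\iota(s)=-s+O(\varepsilon).$$

As $\varphi$ is even and Lipschitz, both ends of (20) equal $2\varepsilon v\varphi(v)+O(\varepsilon^2(1+|v|))$. Thus (20) confines $\xi$ to an interval of length $O(\varepsilon^2(1+|v|))$, on which $|\xi|=O(\varepsilon(1+|v|))$. By the reverse Fatou lemma,

$$\limsup_{x\to\infty}\lambda^2\,\mathbb E_q\big[|\delta|;\ \mathcal G,\ I=[-2:5]\big]\le C\gamma\varepsilon^3,\tag{21}$$

where $C$ does not depend on $\varepsilon$ or $\beta$.

*Choice of the parameters.* By Step 3, (18) and (21),

$$\liminf_{x\to\infty}\lambda^2\,\mathbb E_q[\delta;\mathcal G]\ge2\gamma\big(\tfrac14\rho_*D(\varepsilon,\gamma)-C\varepsilon^3\big).$$

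By (19), we can fix $\varepsilon$ so small that the bracket is positive at $\gamma=0$. Since $0<\gamma<2/\beta$, we can then fix $\beta$ so large that it remains positive. Consequently, for some $c>0$ and all large $x$,

$$\mathbb E_q[\delta;\mathcal G]\ge cx^{-2}.\tag{22}$$

**Step 5: escape.** For $x_*\ge1$, let $\mathsf L=(x_*,\infty)\times\{0\}$. Define $f(x,0)=1/x$ on $\mathsf L$, and $f=1/x_*$ off $\mathsf L$. For large $x$ we have, on $\mathcal G$,

$$f(x+\delta,0)\le\frac1{x+\delta}\le\frac1x-\frac\delta{x^2}+\frac{2\delta^2}{x^3}.$$

By (16), (17) and (22), for $q=(x,0)\in\mathsf L$ with $x$ large,

$$\mathrm Kf(q)-f(q)\le-cx^{-4}+O(x^{-5}\log^4x).$$

The constants do not depend on $x_*$. So we can fix $x_*$ such that $\mathrm Kf\le f$ on $\mathsf L$. The same inequality holds off $\mathsf L$, where $f$ is maximal.

Optional stopping for the supermartingale $f(Q_n)$ shows that the chain started at $(x,0)\in\mathsf L$ ever leaves $\mathsf L$ with probability at most $x_*/x$. Since $\pi(\mathsf L)=0$,

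$$\|\mathrm K^n((x,0),\cdot)-\pi\|_{\rm TV}\ge1-x_*/x\qquad\text{for all }n.$$

Theorem 3(ii) now gives the claim for $d=2$.

**Step 6: higher dimensions.** Add $\frac32|\bar y|^2$ to $U$, where $\bar y\in\mathbb R^{d-2}$, and start from $\bar y=0$. Let $\bar v$ be the corresponding momentum and $r=|\bar v|^2$. The new coordinates follow the 3-periodic orbit $0,\bar v,-\bar v,0,\dots$. They do not affect (12), (13), (15) or $H_3-H_0$. They add $r$ to the two left-hand expressions in (14).

The bound on $\xi$ becomes $|\xi|\le10(v^2+r)$. The inner integral in $D$ now runs over $[-\iota(v)^2-r,\ v^2+r]$ and is averaged over $r$. This adds to $D(\varepsilon,0)$ the term

$$(d-2)\int\big(\iota(v)^2-v^2\big)e^{-\max(v^2,\iota(v)^2)/2}\,\mathrm dv=8(d-2)\varepsilon^2\int(\sigma^6-\sigma^4)e^{-5\sigma^2/2}\,\mathrm d\sigma+O(\varepsilon^3).$$

The last integral vanishes, because the fourth and sixth moments of $\mathrm N(0,1/5)$ are equal. So (19) still holds, and the rest of the proof is unchanged. ∎

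### B.5 Proof of Proposition 8

We follow the rank of the map from the momenta to the current state, as is customary for nonlinear state space models [13, Chapter 7].

Fix the starting point. Let $P_n$ and $J_n$ be the momentum and the index of the $n$-th transition, and let $(\mathcal F_n)$ be the filtration they generate. For $\mathbf j\in\mathbb Z^n$, let $F_{\mathbf j}:(\mathbb R^d)^n\to\mathbb R^d$ send $n$ momenta to the position reached by using the indices $\mathbf j$. Thus $Q_n=F_{\mathbf J_n}(P_1,\dots,P_n)$, where $\mathbf J_n=(J_1,\dots,J_n)$.

By H2 the maps $F_{\mathbf j}$ are locally Lipschitz. By Rademacher's theorem, almost surely they are all differentiable at the sampled momenta. Define $\kappa_0=d$ and

$$\kappa_n=d-\operatorname{rank}\mathrm dF_{\mathbf J_n}(P_1,\dots,P_n).$$

Given $\mathcal F_n$ and $P_{n+1}$, let $\kappa(j)$ be the value that $\kappa_{n+1}$ takes if $J_{n+1}=j$. Then $\kappa(0)=\kappa_n$. We claim that

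$$\kappa(j)+\kappa(j+1)\le\kappa_n\qquad\text{for all }j.\tag{23}$$

Indeed, for each $\mathbf j$ we have the identity between functions of $n+1$ momenta

$$(F_{\mathbf j},P_{n+1})=\Psi_j^{-1}\circ\big(F_{(\mathbf j,j)},F_{(\mathbf j,j+1)}\big).$$

Since $\Psi_j^{-1}$ is locally Lipschitz, a vector annihilated by both $\mathrm dF_{(\mathbf j,j)}$ and $\mathrm dF_{(\mathbf j,j+1)}$ is annihilated by the differential of the left side. For $\mathbf j=\mathbf J_n$, that differential has rank $2d-\kappa_n$. Hence $2d-\kappa_n\le(d-\kappa(j))+(d-\kappa(j+1))$, which is (23).

By (23), the sequence $(\kappa_n)$ is nonincreasing. Suppose that $\kappa_n\ge1$. Then every pair contains an index $j$ with $\kappa(j)<\kappa_n$, and this index is nonzero. If the two energies of the pair differ by at most $M$, Lemma 2(c) shows that this index carries at least a fraction $(1+e^M)^{-1}$ of the probability of the pair. If the second condition of $M$-regularity holds, then $\kappa_{n+1}=0$. So when $\kappa_n\ge1$ and $|Q_n|$ is large,

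$$\mathbb P(\kappa_{n+1}<\kappa_n\mid\mathcal F_n)\ge\frac{c}{2+e^M}\,\mathbb P(J_{n+1}\ne0\mid\mathcal F_n).\tag{24}$$

On the event $\{|Q_n|\to\infty\}$, infinitely many indices are nonzero. By the conditional Borel–Cantelli lemma, the right side of (24) then has an infinite sum almost surely. If in addition $\kappa_n\ge1$ for all $n$, the same lemma gives infinitely many strict decreases of $\kappa_n$, which is impossible. Thus almost every escaping path has $\kappa_n=0$ for some $n$.

By the coarea formula [9, Section 3.4], a locally Lipschitz map into $\mathbb R^d$ has a differential of rank less than $d$ almost everywhere on the preimage of a null set. The set $\{\operatorname{esc}>0\}$ is null by Theorem 3. Hence, for every $n$,

$$\mathbb P(\kappa_n=0,\ |Q_k|\to\infty)=\mathbb E[\operatorname{esc}(Q_n);\ \kappa_n=0]=0 .$$

This completes the proof. ∎

### B.6 Proof of Theorem 5

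In cases (a)–(d) we check the hypothesis of Proposition 8. Once $J$ has been replaced in Definition 1, it never returns to $0$. Therefore

$$\mathbb P(J\ne0\mid z)\ge\tfrac12\big(1\wedge e^{H_0-H_1}\big).\tag{25}$$

**Case (a).** If $|I|=2$, then $J\in\{0,\pm1\}$. This covers $K_{\rm m}=1$. If $|I|\ge4$, no pair of $I$ is flagged, so $|H_J-H_{J'}|\le\Delta$. Thus for $\Delta<\infty$ every transition with $J\ne0$ is $\Delta$-regular.

**Case (b).** For $|p|\le1$ and $|j|\le N$, (1) bounds $|p_j|$ and $|q_j-q|$ uniformly in $q$. As $U$ is Lipschitz, $|H_j-H_0|\le M/2$ for a constant $M$. By (25), the probability of an $M$-regular transition is bounded away from zero.

**Case (c).** Here $\nabla U(q)=o(|q|)$. Let $\eta=1/(4Nh)$. Uniformly over $|p|\le\eta|q|$ and $|j|\le N$, (1) gives $q_j=q+jhp+o(|q|)$. So $|q_j|\ge|q|/2$ for large $|q|$.

Differentiating (1) now shows that $\partial_pq_j\to jh\,\mathrm{Id}$, uniformly over the same range. Hence the probability that $J\ne0$ and the transition is not regular is at most

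$$\mathbb P(|p|>\eta|q|)=O(e^{-\eta^2|q|^2/4}).$$

On the other hand, $H_1-H_0=o(|q|^2)$ uniformly over $|p|\le1$. So (25) gives $\mathbb P_q(J\ne0)\ge e^{-o(|q|^2)}$, and the hypothesis holds with $c=1/2$.

**Case (d).** Choose $r$ such that $\nabla^2U\succeq5h^{-2}\mathrm{Id}$ outside the ball of radius $r$ centred at the origin. The Hessian is bounded on that ball. If $|q|>r$, at most a fraction $2r/(|q|-r)$ of any segment with endpoint $q$ lies in the ball. So for large $|q|$ and all $\tilde q\ne q$, in the notation of Appendix B.2,

$$t(q,\tilde q)+t(\tilde q,q)=2|\tilde q-q|^2-\tfrac{h^2}2\big(\nabla U(\tilde q)-\nabla U(q)\big)^\top(\tilde q-q)<0 .$$

The first pair is therefore almost surely flagged, and $J\in\{0,\pm1\}$.

**Case (e).** The algorithm commutes with Euclidean isometries, so we may assume that $\pi=\bigotimes_i\pi_i$ with centred Gaussian factors. Then $\Phi$ acts on the $i$-th position and momentum by a $2\times2$ matrix $M_i$, with determinant one and upper right entry $h$.

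By the Cayley–Hamilton theorem, $M_i^j$ is a linear combination of $M_i$ and $\mathrm{Id}$. So either its upper right entry is nonzero, or $M_i^j=\pm\mathrm{Id}$. In the second case we say that $j$ *freezes* $i$.

Fix $x=(x^1,\dots,x^d)$. For $\mathsf S\subset[1:d]$, let $\mu_{\mathsf S}$ be the product measure whose $i$-th factor is uniform on $\{x^i,-x^i\}$ if $i\in\mathsf S$, and is $\pi_i$ otherwise. We prove that $\mu_{\mathsf S}(\operatorname{esc})=0$ by induction on $|\mathsf S|$. The case $\mathsf S=\emptyset$ is Theorem 3, and the case $\mathsf S=[1:d]$ gives $\operatorname{esc}(x)=0$.

Let $\mathrm K_{\mathsf S}$ be the part of $\mathrm K$ coming from the indices that freeze all of $\mathsf S$. We have $\mu_{\mathsf S}\otimes\mathrm N(0,\mathrm{Id})\propto e^{-H}\nu$. Here $\nu$ is counting measure on $\{x^i,-x^i\}$ in the position coordinates $i\in\mathsf S$, and Lebesgue measure in all other coordinates. If $j$ freezes all of $\mathsf S$, then $\Phi^j$ preserves $\nu$. Lemma 2(a) and a change of variables therefore give

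$$\mu_{\mathsf S}\mathrm K_{\mathsf S}\le\mu_{\mathsf S}.$$

For any other $j$, let $\mathsf S'\subsetneq\mathsf S$ be the set of coordinates in $\mathsf S$ that it freezes. Under $\mu_{\mathsf S}\otimes\mathrm N(0,\mathrm{Id})$, the coordinates of $q_j$ are independent, and those outside $\mathsf S'$ have densities. So the law of $q_j$ is absolutely continuous with respect to $\mu_{\mathsf S'}$.

By the induction hypothesis, $\mu_{\mathsf S}\mathrm K_{\mathsf S}^n(\mathrm K-\mathrm K_{\mathsf S})\operatorname{esc}=0$ for all $n$. Thus almost every escaping path started from $\mu_{\mathsf S}$ uses only indices that freeze all of $\mathsf S$. By Fatou's lemma, for every $r$,

$$\mu_{\mathsf S}(\operatorname{esc})\le\liminf_n\mu_{\mathsf S}\mathrm K_{\mathsf S}^n(\{|q|>r\})\le\mu_{\mathsf S}(\{|q|>r\}).$$

Letting $r\to\infty$ completes the induction.

**Case (f).** For each $x$ and $j$, the analytic function $q_j(x,\cdot)$ is either constant or has nonzero derivative outside a countable set. In the second case, the index $j$ contributes an absolutely continuous part to $\mathrm K(x,\cdot)$. Since $\operatorname{esc}=0$ almost everywhere, on almost every escaping path all the maps $q_{J_{n+1}}(Q_n,\cdot)$ are constant.

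Write $\Lambda_x=\{x\}\times\mathbb R$, and suppose that $q_j(x,\cdot)\equiv y$. Then $\Phi^j(\Lambda_x)\subset\Lambda_y$. The image is closed because $\Phi$ is a homeomorphism. It is relatively open because a continuous injection $\mathbb R\to\mathbb R$ is open. So $\Phi^j(\Lambda_x)=\Lambda_y$. By (3), also $\Phi^{-j}(\Lambda_x)=\Lambda_y$, and hence $\Phi^{2j}(\Lambda_x)=\Lambda_x$.

Apply this to the first nonzero index of an escaping path as above. The line $\Lambda_{Q_0}$ has only finitely many images under the iterates of $\Phi$, and every $\Lambda_{Q_n}$ is one of them. The path therefore takes finitely many values, a contradiction.

In all six cases $\operatorname{esc}\equiv0$, and Theorem 3(ii) concludes the proof. ∎

## C Proof of Theorem 9

By H3, $U(q)=q^\top\Sigma q/2+o(|q|^2)$. For fixed $p$, as $|q|\to\infty$, (1) and (3) give

$$q_{\pm1}=\big(\mathrm{Id}-\tfrac{h^2}2\Sigma\big)q+o(|q|),\qquad p_{\pm1}=\mp h\Sigma\big(\mathrm{Id}-\tfrac{h^2}4\Sigma\big)q+o(|q|).$$

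Since $h^2\|\Sigma\|<4$, it follows that

$$H_{\pm1}-H_0=-\tfrac{h^4}8\,q^\top\Sigma^3\big(\mathrm{Id}-\tfrac{h^2}4\Sigma\big)q+o(|q|^2)\longrightarrow-\infty.\tag{26}$$

Using $U(q_j)\le H_j$ and Lemma 2(d),

$$\mathbb E\big[e^{aU(q_J)}\mid z,I\big]\le\frac2{w(I)}\sum_{j\in I}w_j^{1-a}\le2N\,w(I)^{-a}.$$

The block $I$ contains $0$ and at least one of $\pm1$, so $w(I)\ge w_0\vee(w_1\wedge w_{-1})$. Therefore, with $p\sim\mathrm N(0,\mathrm{Id})$,

$$\frac{\mathrm K\mathcal V(q)}{\mathcal V(q)}\le2N\,\mathbb E\Big[e^{a|p|^2/2}\Big(1\wedge e^{a((H_1\vee H_{-1})-H_0)}\Big)\Big].$$

As $a<1$, the right side is bounded in $q$. By (26) and dominated convergence, it tends to zero as $|q|\to\infty$. Hence

$$\mathrm K\mathcal V\le\tfrac12\mathcal V+b\mathbf 1_{\mathsf C}$$

for some $b<\infty$ and some compact set $\mathsf C$. By Theorem 3, $\mathrm K$ is irreducible and aperiodic and $\mathsf C$ is small. Under these conditions, the drift inequality implies $\mathcal V$-uniform geometric ergodicity [13, Theorem 16.0.1]. ∎
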